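# Finite-State Priority Assignment in Preemptive Markovian Queueing Networks with Unknown Parameters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider an open network of single-server stations with $K$ job classes, Poisson arrivals, exponential service and Markovian routing. The rates and routing probabilities are unknown, every class carries traffic, and servers may preempt and share their effort. For each assignment of classes to stations we construct one deterministic automaton with $O(K\log K)$ bits of memory. It observes arrivals, job movements and which queues are empty, but it has no clock and never sees a queue length.

The automaton stabilizes the network whenever every station has load below one. As the arrival rates are scaled up to capacity, its mean number of jobs has the optimal order of growth. If there is a single bottleneck station, this number exceeds the optimum for known parameters by at most a constant. No finite automaton with these inputs can make the excess vanish in every such network.

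## 1. INTRODUCTION

A server shared by several classes of jobs must decide which to serve first. The decision arises at every stage of a computer system or production line. For one exponential server, the classical rule favors the class with the shortest mean service time. With feedback, the best order also depends on the routing [4]. In a network, a poor choice can cause instability even though no station is overloaded [5]. We ask whether one fixed finite automaton can make these decisions well without knowing any of the parameters.

Formally, the classes $1,\dots,K$ are partitioned into nonempty stations $C_1,\dots,C_J$. Class $k$ has external Poisson arrivals at rate $\alpha_k\ge0$ and exponential service at rate $\mu_k>0$. After service, a job joins class $l$ with probability $P_{kl}$ or leaves the network. The matrix $P$ has spectral radius below one. Put

$$\lambda=\alpha+P^{\mathsf T}\lambda,\quad \rho_k=\frac{\lambda_k}{\mu_k},\quad R_j=\sum_{k\in C_j}\rho_k,\quad \varepsilon_j=1-R_j,\quad \Lambda=\sum_k\alpha_k .$$

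We assume the following.

**(A1)** The partition is known. The parameters $\alpha,\mu,P$ are unknown, and $\lambda_k>0$ for every $k$.

**(A2)** Each server may divide one unit of effort among its nonempty classes and change the division instantly. A class receiving effort $\beta_k$ completes jobs at rate $\mu_k\beta_k$.

Varshavskii, Meleshina and Tsetlin [2] proposed finite automata for the single-server problem and studied them by simulation. Meybodi and Lakshmivarahan [1] treated two classes without preemption. They proved that a reward-inaction scheme finds the right priority with probability as close to one as desired. Their scheme stores real numbers, and the step size it needs depends on the unknown parameters. Krishnasamy et al. [6] obtained bounded regret at a single server by using empirical service rates, which require unbounded memory.

For networks, there are stabilizing policies that need no parameters but use queue lengths [7, 8]. Policies using only emptiness are known for certain single-hop systems [9]. With both the model and the queue lengths available, Meyn [10] obtained a logarithmic optimality gap at a single bottleneck, for more general costs than ours. We know of no earlier finite-state controller that stabilizes every subcritical network satisfying A1 and A2, or that has a bounded gap in this setting.

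A finite memory generally cannot drive the probability of a wrong decision to zero [3]. It can, however, hold a random sample whose distribution is an exact function of the unknown parameters. Our automaton assigns priorities from such samples and lets the queues average out its errors. Section 2 gives the algorithm and the theorems, Section 3 proves them, and Section 4 discusses variations and limitations.

## 2. A LEARNING ALGORITHM AND STATEMENT OF RESULTS

Let $Q(t)$ be the vector of queue lengths, including jobs in service, and let $|Q|$ be its sum. An *event* is an external arrival, labeled by its class, or a service completion, labeled by its class and destination.

A *finite automaton* changes state only at events. Its new state depends on its old state, the event and the set of empty queues. Its allocation of effort depends on its state and the set of empty queues.

The automaton and the queues together form a Markov chain. We call the automaton *stable* if, for any initial queues, this chain almost surely enters a positive recurrent class. Its cost $N$ is then the largest value of $E|Q|$ over stationary laws, and otherwise $N=\infty$.

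The benchmark $N^*$ is the infimum of $\limsup_T T^{-1}\int_0^T E|Q(t)|\,dt$ over all nonanticipating policies and all initial laws of finite mean. These policies may use the parameters and the entire history.

### The algorithm

**Step 1: The scout.** At most one job at a time is marked as the *scout*. When there is none, the next external arrival becomes the scout. It receives the whole effort of each station it visits, until it leaves. The automaton stores only its current class. A *cycle* consists of the wait for a scout followed by that scout's journey.

**Step 2: Updating a token.** A *token* is a register with a value in $\{0,1,\dots,K\}$, where $0$ means outside the network. Each token has an entry rule and a stop set $S$. An update uses successive cycles, each as follows.

- A token at $0$ moves to its entry class.
- A token at class $l$ does nothing if the scout never visits $l$. Otherwise consider the scout's first service at $l$. If $l\in S$ and an external arrival occurs during that service, the update ends with the token at $l$. If not, the token moves to the scout's destination after that service. The update also ends if this destination is $0$ and $0\in S$.

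A *bank* consists of the following tokens, where $n_j=|C_j|$.

| Tokens | Entry class | Stop set |
|---|---|---|
| $2n_j$ label tokens for each station $j$ | the scout's entry class | $C_j$ |
| one load token for each station $j$ | the scout's entry class | $C_j\cup\{0\}$ |
| one work token for each class $k\in C_j$ | $k$ | $C_j\cup\{0\}$ |

Initially there is no scout, and each token has a fixed value in its stop set.

**Step 3: Alternating the banks.** There are two banks. During an *epoch*, the tokens of one bank are updated once each, in turn, while the other bank is frozen. The banks then exchange roles.

**Step 4: Offering service.** Station $j$ offers a share $F_k$ to each $k\in C_j$. If it holds the scout, it offers everything to the scout's class. Otherwise it reads its frozen labels $\ell_1,\dots,\ell_{2n_j}$ and offers everything to $\ell_1$, with one exception.

The exception is the event $\mathcal E_j$ that $\ell_1,\dots,\ell_{n_j}$ are distinct and the remaining labels list $C_j$ in increasing order. The offers are then

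$$F_k=\frac1{n_j}\Big[1+\frac14(\bar\gamma_j-\gamma_k)\prod_{i\ne j}\chi_i\Big]. \tag{1}$$

Here $\chi_i=1$ if the frozen load token of station $i$ is at $0$, and $\chi_i=-1$ otherwise. Also $\gamma_k=0$ if the frozen work token of class $k$ is at $0$, and $\gamma_k=1$ otherwise. A bar denotes the average over $C_j$.

**Step 5: Sharing unused effort.** Effort offered to empty classes is divided equally among the nonempty classes of the same station. Let $r_j\ge0$ be the amount each receives, with $r_j=0$ at an empty station. Then

$$\beta_k\le F_k+r_j\quad(k\in C_j),\qquad\text{with equality if }Q_k>0. \tag{2}$$

There are at most $8K$ tokens, so the automaton uses $O(K\log K)$ bits. It has no parameter to tune.

**Theorem 1.** *Under A1 and A2, this automaton has the following properties.*

*(a) If $R_j<1$ for every $j$, it is stable and $N<\infty$.*

*(b) Fix $\mu$, $P$ and an arrival vector $\alpha^*$ for which $\max_jR_j=1$. Let $\alpha=(1-\varepsilon)\alpha^*$. For all sufficiently small $\varepsilon>0$,*
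$$c/\varepsilon\le N^*\le N\le C/\varepsilon .$$

*(c) If exactly one station has load one at $\alpha^*$, then for all sufficiently small $\varepsilon>0$,*
$$N\le N^*+C .$$

*The positive constants $c,C$ depend on the network and on $\alpha^*$, but not on $\varepsilon$.*

Thus the optimal cost diverges at a single bottleneck, while the automaton's excess over it stays bounded. The next theorem shows that "bounded" cannot be improved to "vanishing."

**Theorem 2.** *Consider one station with two classes, no feedback and $\alpha_1=\alpha_2=\frac23(1-\varepsilon)$. For every finite automaton, at least one of the choices $\mu=(2,1)$ and $\mu=(1,2)$ gives $\liminf_{\varepsilon\downarrow0}(N-N^*)>0$.*

## 3. PROOFS OF THE MAIN RESULTS

We first compute the mean offers, then study the averaged system, and finally return to the random one. Constants $c,C$ may change from line to line.

Let $w^j_k$ be the expected total service that a job now in class $k$ will need from station $j$. For $k\in C_j$, put

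$$g_k=\frac{\Lambda w^j_k}{1+\Lambda w^j_k},\qquad \sigma_j=\prod_{i\ne j}\frac{1-R_i}{1+R_i},\qquad m_j=\min_{l\in C_j}\frac{\rho_l}{R_j}.$$

**Lemma 1.** *Suppose all $R_j\le1$. The automaton's state is itself a finite Markov chain with one recurrent class. For $k\in C_j$, the long-run average of $F_k$ is*

$$f_k=\frac{\rho_k}{R_j}+\kappa_j(\bar g_j-g_k),\qquad 0\le\kappa_j\le\tfrac14\sigma_jm_j^2. \tag{3}$$

*The number $\kappa_j$ is continuous in the parameters and is positive when $\sigma_j>0$.*

*Proof.* The scout never waits, so the automaton's state evolves without reference to the queues. The cycles are independent and identically distributed. The token that uses a cycle is determined before that cycle begins. We may therefore give each token its own independent sequence of cycles. Updates have finite mean duration, because a scout visits each class with positive probability.

Over successive updates, a token makes independent trips from $0$ back to $0$, following the routing matrix. At each visit to a class $l\in S$, it stops a geometric number of times, with mean $\Lambda/\mu_l$. If $0\in S$, it also stops once per trip at $0$.

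Its values after successive updates thus form a Markov chain with one recurrent class. This chain is aperiodic, since a stop at a class can be repeated. Its stationary law is proportional to the expected numbers of stops per trip. In a stationary bank, the tokens are consequently independent, with

$$\Pr(\ell=k)=\frac{\rho_k}{R_j},\qquad E\chi_i=\frac{1-R_i}{1+R_i},\qquad E\gamma_k=g_k .$$

The pair of banks, observed every second epoch, is a product of these independent aperiodic chains. Hence the automaton has one recurrent class.

Given $\mathcal E_j$, the label $\ell_1$ is uniform on $C_j$. The stationary mean of the offer computed from a bank is therefore

$$\phi_k=\frac{\rho_k}{R_j}+\frac{\Pr(\mathcal E_j)\,\sigma_j}{4n_j}(\bar g_j-g_k).$$

During an epoch, the time for which station $j$ is free of the scout is determined by the cycle sequences of the bank being updated. These are independent of the frozen bank. By the ergodic theorem, $F_k$ averages to $\phi_k$ over this free time.

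By renewal reward, the scout is in class $k$ for a fraction $\tau\rho_k$ of the time, where $\tau=(1+\sum_l\rho_l)^{-1}$. Thus $f_k=\tau\rho_k+(1-\tau R_j)\phi_k$. This gives (3) with

$$\kappa_j=(1-\tau R_j)\Pr(\mathcal E_j)\,\sigma_j/(4n_j).$$

Finally, choose $k$ attaining $m_j$. Then $\Pr(\mathcal E_j)/n_j=\Pr(\mathcal E_j,\ell_1=k)\le m_j^2$, because this event requires two specified labels to equal $k$. ∎

Write $\psi_k=f_k-\rho_k$. If some other station is at least as heavily loaded as station $i$, then $\sigma_i\le\varepsilon_i$. In that case (3) gives

$$\psi_k\ge\tfrac34\varepsilon_i\rho_k\qquad(k\in C_i). \tag{4}$$

Define

$$b_k=\beta_k-\rho_k,\qquad u_k=b_k/\rho_k,\qquad \hat P_{kl}=\lambda_lP_{lk}/\lambda_k .$$

The matrix $\hat P$ is substochastic and has spectral radius below one. By the traffic equations, the drift of $Q_k$ is $\lambda_k((\hat Pu)_k-u_k)$.

Let $M(t)$ be the vector with the $2K$ components

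$$Q_k(t)-Q_k(0)-\int_0^t\lambda_k\big((\hat Pu)_k-u_k\big)ds,\qquad \int_0^t(F_k-f_k)\,ds .$$

Let $\Xi[s,t]$ be the oscillation of $M$ on $[s,t]$.

**Lemma 2.** *Conditionally on any state at time $s$,*

$$\Pr(\Xi[s,s+t]>y)\le C\exp\Big(-\frac{cy^2}{t+y}\Big). \tag{5}$$

*The constants can be chosen uniformly for $\alpha=a\alpha^*$, $\frac12\le a\le1$.*

*Proof.* The first $K$ components are martingales with bounded jumps occurring at bounded rate. By the Poisson equation for the finite chain of Lemma 1, each remaining component is such a martingale plus a bounded term. That chain has one recurrent class and rates continuous in $a$, so the bounds are uniform in $a$.

For each of these martingales $Y$ and all small $|\theta|$, the process $\exp(\theta Y(t)-C\theta^2t)$ is a supermartingale. The maximal inequality, with $|\theta|$ a small multiple of $y/(t+y)$, gives (5). ∎

A *fluid path* consists of a Lipschitz function $q(t)\ge0$ and measurable functions $\beta(t),r(t)\ge0$ satisfying, almost everywhere,

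$$\dot q_k=\lambda_k\big((\hat Pu)_k-u_k\big), \tag{6}$$
$$b_k\le\psi_k+r_j\quad(k\in C_j),\quad\text{with equality if }q_k>0, \tag{7}$$
$$\sum_{k\in C_j}b_k\le\varepsilon_j,\quad\text{with equality if }q_{C_j}\ne0. \tag{8}$$

Say that a set $B$ of classes *drains* if there is an $L$ such that every fluid path has $q_B(t)=0$ for all $t\ge L|q_B(0)|$.

**Lemma 3.** *(i) If every $R_j<1$, the set of all classes drains.*

*(ii) Suppose $R_j=1$ and all other loads are below one. Let $H$ be the set of classes in $C_j$ that maximize $w^j_k$. Then the complement of $H$ drains.*

*Proof.* We work at times where (6)–(8) hold and all the functions below are differentiable. We begin with two observations.

First, partition the classes into any sets $B\ne\emptyset$ and $H$, and define

$$z=(\mathrm{Id}-\hat P_{BB})^{-1}(q_k/\lambda_k)_{k\in B},\qquad Z=\max_{k\in B}z_k .$$

By (6),

$$\dot z=-u_B+Gu_H,\qquad G=(\mathrm{Id}-\hat P_{BB})^{-1}\hat P_{BH}. \tag{9}$$

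The entries of $G$ are hitting probabilities, so $G$ is substochastic.

If $q_B\ne0$, some maximizer $k$ of $z$ has $q_k>0$. Otherwise the identity $z_k=q_k/\lambda_k+(\hat P_{BB}z)_k$ would make $\hat P$ stochastic on the set of maximizers, contrary to its spectral radius. For this nonempty class $k$,

$$\dot Z=\dot z_k\le-u_k+\max\{0,\,u_h:h\in H\}. \tag{10}$$

Second, let $j$ be a most heavily loaded station and put $\psi_*=\min_{C_j}\psi_k$. At least one of the following holds:

- **(I)** $0\le b_k\le\varepsilon_j$ for every $k\in C_j$.
- **(II)** $q_{C_j}\ne0$ and $\psi_*+r_j<0$.

Indeed, an empty class has $\dot q_k=0$, so $u_k=(\hat Pu)_k$. If $u\ge0$ on the nonempty classes, solving these equations gives $u\ge0$ everywhere. Then (8) gives (I). Otherwise some nonempty class has $b_k<0$. By (4) and (7) it belongs to $C_j$, and (II) follows.

*Proof of (i).* Suppose first that $J\ge2$. If $\psi_*>0$, then every $\psi_k$ is positive, and (10) with $H=\emptyset$ proves the claim.

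If $\psi_*\le0$, put $\varepsilon'=\min_{i\ne j}\varepsilon_i$. From (3),

$$m_j\varepsilon_j\le\kappa_j\le\tfrac14\varepsilon'm_j^2 .$$

In particular $R_j\ge\frac34$. In case (II), (7) gives $b_k<\psi_k-\psi_*\le\varepsilon_j+\kappa_j$ on $C_j$. In both cases, therefore,

$$u_k\le\frac{\varepsilon_j+\kappa_j}{m_jR_j}\le\tfrac23\varepsilon'\qquad(k\in C_j).$$

Take $H=C_j$. By (4), (7) and (10), $\dot Z\le-\varepsilon'/12$ whenever $q_B\ne0$. The other stations thus empty in time at most $C|q(0)|$ and remain empty.

From then on, $w^j\cdot q$ decreases at rate $\varepsilon_j$ until $q=0$. This last argument also covers $J=1$.

*Proof of (ii).* Let $B$ be the complement of $H$, which we may assume nonempty. Here $\kappa_j>0$ and $\psi_k=\kappa_j(\bar g_j-g_k)$ on $C_j$. Thus $H$ is exactly the set where $\psi_*$ is attained.

Both (I) and (II) imply $b_H\le0$ and $\sum_{C_j}b_k=0$. Put

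$$d=-\sum_{h\in H}b_h\ge0,\qquad D=\sum_{k\in C_j\setminus H}\rho_kz_k .$$

By (9), $\dot D\le-d$. For a nonempty $k\in C_j\setminus H$ and any $h\in H$, (7) gives

$$b_k\ge\psi_k-\psi_*+b_h\ge\psi_k-\psi_*-d,$$

where $\psi_k-\psi_*>0$. A nonempty class at another station $i$ has $u_k\ge\frac34\varepsilon_i>0$.

With $\rho_{\min}=\min_k\rho_k$, inequality (10) now gives $\dot Z\le-c+d/\rho_{\min}$ whenever $q_B\ne0$. Hence $Z+D/\rho_{\min}$ decreases at rate at least $c$ at those times. It is bounded above and below by positive multiples of $|q_B|$, so $B$ drains. ∎

Let $X$ be a nonnegative function of $Q$. Say that $X$ *contracts*, with constants $L\ge1$ and $\eta,\theta\in(0,1)$, if on every sample path and for every $x\ge1$,

$$X(0)\le x\ \text{ and }\ \Xi[0,Lx]\le\eta x\quad\Longrightarrow\quad X(Lx)\le\theta x. \tag{11}$$

**Lemma 4.** *(i) If $B$ drains for the arrival vector $\alpha$, then $|Q_B|$ contracts with $\theta=\frac12$. The same constants work for $a\alpha$ whenever $a\le1$ is close enough to one.*

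*(ii) If $X$ contracts, every stationary law satisfies $\Pr(X>x)\le Ce^{-cx/L}$. Here $c,C$ depend only on $\eta,\theta$ and the constants in (5).*

*Proof.* (i) Take $L\ge1$ from the definition of draining. If the claim fails, there are $a_n\to1$, $x_n\ge1$ and sample paths with

$$|Q_B(0)|\le x_n,\qquad \Xi[0,Lx_n]\le x_n/n,\qquad |Q_B(Lx_n)|>x_n/2 .$$

Divide time and queue lengths by $x_n$. The integrals of $\beta$ and $r$ are uniformly Lipschitz, and the scaled $M$ tends to zero. Along a subsequence, these integrals and the increments of the scaled queues converge uniformly on $[0,L]$.

We may also assume that each scaled initial queue converges in $[0,\infty]$. A queue with infinite limit lies outside $B$ and is nonempty throughout. Replace its limiting initial value by a constant large enough to keep it positive.

The limit satisfies (6). Wherever $q_k>0$, the approximating queue is positive on a neighborhood for large $n$. Thus (2) gives (7). Since a nonempty station uses all its effort, (8) also holds. We obtain a fluid path with $|q_B(0)|\le1$ and $|q_B(L)|\ge\frac12$, a contradiction.

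(ii) Stationarity, (5) and (11) give

$$\Pr(X>\theta x)\le\Pr(X>x)+Ce^{-cx/L}.$$

For $x\ge L$, apply this at $x,x/\theta,x/\theta^2,\dots$ and sum. Smaller $x$ are covered by enlarging $C$. ∎

Now fix a station $j$ with $\varepsilon_j=\varepsilon>0$, and write

$$w=w^j,\qquad w_*=\max_kw_k,\qquad W=w\cdot Q,\qquad I=1-\sum_{k\in C_j}\beta_k .$$

The maximum $w_*$ is attained in $C_j$, since a job elsewhere needs no service from $j$ before it first enters $C_j$.

The process $W$ has drift $I-\varepsilon$ and jumps of size at most $w_*$. Set $w_0=0$ and let $P_{k0}$ be the exit probability. The squared jumps of $W$ accrue at rate

$$v(\beta)=\sum_k\alpha_kw_k^2+\sum_k\mu_k\beta_k\sum_{l=0}^KP_{kl}(w_l-w_k)^2 .$$

Put $v=v(\rho)>0$.

**Lemma 5.** *We have $N^*\ge v/(2\varepsilon w_*)$. For any finite automaton, every stationary law with $E|Q|<\infty$ satisfies $EI=\varepsilon$ and*

$$EW\ge\frac{v}{2\varepsilon}+\frac{E[WI]}{\varepsilon}, \tag{12}$$

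*with equality if $E|Q|^2<\infty$. It also satisfies*

$$\Pr(W\le y)\le\frac{2\varepsilon(y+w_*)}{\sum_k\alpha_kw_k^2}\qquad(y\ge0). \tag{13}$$

*Proof.* Take any policy of finite cost. There are times $T_n\to\infty$ at which $E|Q(T_n)|$ is bounded. Let $\langle\cdot\rangle$ denote limiting time averages of expectations along a suitable subsequence. Flow balance gives $\langle\beta\rangle=\rho$. Hence $\langle I\rangle=\varepsilon$ and $\langle v(\beta)\rangle=v$.

For an integer $A>w_*$, let $\varphi(x)=\int_0^x\min(y,A)\,dy$. By convexity, the drift of $\varphi(W)$ is at least

$$\min(W,A)(I-\varepsilon)+\tfrac12v(\beta)\mathbf 1\{W\le A-w_*\}.$$

The drift averages to zero, because $\varphi$ grows linearly. Markov's inequality then gives

$$\varepsilon\langle W\rangle\ge\langle\min(W,A)I\rangle+\frac v2-\frac{C\langle W\rangle}{A-w_*}.$$

Let $A\to\infty$. This proves (12), and also the bound on $N^*$ because $W\le w_*|Q|$. If the second moment is finite, the mean drift of $W^2$ is zero, which gives equality in (12).

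Finally, the drift of the bounded function $\frac12((A-W)^+)^2$ is at least

$$-AI+\tfrac12\Big(\sum_k\alpha_kw_k^2\Big)\mathbf 1\{W\le A-w_*\}.$$

Take its stationary expectation with $A=y+w_*$ to obtain (13). ∎

### Proof of Theorem 1

**(a)** By Lemmas 3(i) and 4(i), $|Q|$ contracts with $\theta=\frac12$. Start with $|Q|=x$. The noise condition in (11) fails with probability at most $Ce^{-cx}$. In all cases, $|Q(Lx)|$ is at most $x$ plus a Poisson variable of mean $\Lambda Lx$. By the Cauchy–Schwarz inequality, $E|Q(Lx)|\le\frac34x$ for all $x$ above some $x_0$.

Sample the process at times $t_{n+1}=t_n+L|Q(t_n)|$. Then $|Q(t_n)|+t_n/(4L)$ is a supermartingale until $|Q|\le x_0$. This finite set of joint states is therefore reached in finite mean time from every state, which proves stability.

Lemma 4(ii) shows that all stationary moments of $|Q|$ are bounded. In particular $N<\infty$.

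**(c)** Let $j$ be the bottleneck, let $H$ be as in Lemma 3(ii), and let $B$ be the complement of $H$. Lemmas 3(ii) and 4 show that $|Q_B|$ contracts with constants independent of small $\varepsilon$. They also give $E|Q_B|\le C$.

Since $w_k=w_*$ on $H$, we have $|Q|\le W/w_*+|Q_B|$. The equality in (12) gives

$$E|Q|\le\frac{v}{2\varepsilon w_*}+\frac{E[WI]}{\varepsilon w_*}+C. \tag{14}$$

It remains to show that $E[WI]\le C\varepsilon$. Under our automaton, $I$ is the indicator that station $j$ is empty.

Extend the stationary process to all real times. For $n\ge1$, let

$$A_n=\{I(0)=1,\ |Q_B(0)|=n\}.$$

On this event $W(0)\le w_*n$. Put $x_i=2^in$, $t_0=0$ and $t_{i+1}=t_i-Lx_i$.

By stationarity, there is almost surely a first $i\ge0$ with $|Q_B(t_{i+1})|\le x_i$. On $A_n$, this index also satisfies $|Q_B(t_i)|>x_i/2$. By (11),

$$\Xi_i:=\Xi[t_{i+1},0]>\eta x_i .$$

The drift of $W$ is at least $-1$, and $|t_{i+1}|\le2Lx_i$. For this index, therefore,

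$$W(t_{i+1})\le w_*n+2Lx_i+C\Xi_i\le C'\Xi_i .$$

Split according to the integer $m$ with $m<\Xi_i\le m+1$. Apply (13) at time $t_{i+1}$, and then apply (5) conditionally on the state at that time. This gives

$$
\begin{aligned}
\Pr(A_n)&\le\sum_{i\ge0}\ \sum_{m+1>\eta x_i}\Pr\big(W(t_{i+1})\le C'(m+1),\ \Xi_i>m\big)\\
&\le C\varepsilon\sum_{i\ge0}\ \sum_{m+1>\eta x_i}(m+1)e^{-cm}\ \le\ C\varepsilon e^{-c'n}.
\end{aligned}
$$

Hence $E[WI]\le w_*\sum_nn\Pr(A_n)\le C\varepsilon$. By (14) and Lemma 5,

$$N\le\frac{v}{2\varepsilon w_*}+C\le N^*+C. \tag{15}$$

**(b)** Since $v$ is proportional to $1-\varepsilon$, Lemma 5 gives the lower bound. For a single bottleneck, (15) gives the upper bound.

Suppose there are at least two bottlenecks. Then (4) applies at every station, so $\psi_k\ge\frac34\varepsilon\rho_k$ for all $k$. Put

$$z=(\mathrm{Id}-\hat P)^{-1}(Q_k/\lambda_k)_k,\qquad p=(\mathrm{Id}-\hat P)^{-1}\mathbf 1,\qquad X=\max_k z_k/p_k .$$

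The matrix $\hat P$ does not depend on $\varepsilon$. Also $\hat Pp=p-\mathbf 1\le\vartheta p$ for some $\vartheta\in(0,1)$.

When $Q_k=0$, we have $z_k=(\hat Pz)_k\le\vartheta p_kX$. If $Q_k>0$ throughout an interval from $s$ to $t$, then (2) gives

$$z_k(t)\le z_k(s)-\tfrac34\varepsilon(t-s)+C\,\Xi[s,t].$$

Trace each class back to its last empty time, or to time zero if there is none. For $t\le T$ we obtain

$$X(t)\le\max\Big\{X(0)-c\varepsilon t,\ \vartheta\sup_{[0,T]}X\Big\}+C\,\Xi[0,T]. \tag{16}$$

Take $L=1/(c\varepsilon)$ and $T=Lx$, and assume the hypotheses of (11). Inequality (16) first gives $\sup_{[0,T]}X\le(1+C'\eta)x$. It then gives $X(T)\le(\vartheta+C''\eta)x$.

For a small fixed $\eta$, the function $X$ therefore contracts. Lemma 4(ii) yields $E|Q|\le C\,EX\le C/\varepsilon$. ∎

### Proof of Theorem 2

The possible transitions of the joint chain are the same in both systems and for every $\varepsilon$. If there is no closed communicating class, the automaton is always unstable. Otherwise fix such a class $\mathcal R$. We need only consider values of $\varepsilon$ with $N<\infty$, and we use the stationary law on $\mathcal R$.

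Let $h$ be the faster class, so that $|Q|=W+Q_h/2$. Level crossing gives

$$\alpha_h\Pr(Q_h=n-1)=\mu_hE[\beta_h;Q_h=n].$$

Multiplying by $n$ and summing, we find

$$(1-\rho_h)EQ_h=\rho_h+E[(1-\beta_h)Q_h].$$

Under nonidling strict priority to $h$, both this last expectation and $E[WI]$ vanish. Comparison with that policy, using (12), gives

$$N-N^*\ge\frac{E[WI]}{\varepsilon}+\frac12E[(1-\beta_h)Q_h]. \tag{17}$$

Imagine that queue 2 is inexhaustible. Call a pair (automaton state, $Q_1$) *locked* if no sequence of events then leads from it to a state with $Q_1>0$ and $\beta_1<1$. Let $\mathcal L$ consist of the states of $\mathcal R$ that have $Q_2>0$ and a locked pair.

*Case 1: $\mathcal L\ne\emptyset$.* Choose the system with $h=2$. If $\Pr(Q=0)<\varepsilon/2$, then $E[WI]\ge\varepsilon/4$, and (17) gives a gap of at least $\frac14$.

Otherwise each fixed state of $\mathcal R$ has probability at least $c\varepsilon$, because it is reachable by a fixed path from each of the finitely many empty states. The process therefore enters $\mathcal L$ at rate at least $c\varepsilon$.

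It leaves $\mathcal L$ only when the last class 2 job completes, and locking forces $Q_1=0$ at that time. Since $W\ge1$ on entry and its drift is at least $-\varepsilon$, a visit lasts at least $1/\varepsilon$ on average. Thus $\Pr(\mathcal L)\ge c$.

A class 1 arrival preserves $\mathcal L$, so $\Pr(\mathcal L,\,Q_1>0)\ge c'$. On this event $\beta_2=0$ and $Q_2\ge1$. The right side of (17) is therefore bounded away from zero.

*Case 2: $\mathcal L=\emptyset$.* Choose the system with $h=1$. Since $E\beta_1=\rho_1\le\frac13$, (17) shows that either the gap is at least $\frac1{12}$ or $\Pr(Q_1=0)\ge\frac12$. Assume the latter.

There are finitely many automaton states. Hence there is an $m$ such that, from every state of $\mathcal R$ with $Q_1=0$ and $Q_2>m$, some sequence of at most $m$ events leads to $Q_1>0$ and $\beta_1<1$. By (13), these starting states have probability at least $\frac12-C\varepsilon$.

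Only finitely many allocations occur, so the rates of these events and the positive values of $1-\beta_1$ are bounded below. Therefore $E[(1-\beta_1)Q_1]\ge c$ for small $\varepsilon$, and (17) completes the proof. ∎

## 4. DISCUSSION

1. Several ingredients have earlier sources. Mossel and Peres [11] showed how finite automata can generate exact rational functions of an unknown probability. The passage from fluid paths to stability follows [5, 12]. Ramanan and Reiman [13] studied how unequal service shares concentrate a heavy-traffic backlog in particular classes. Lemma 5 is a drift calculation of the kind developed in [14]. The contribution here is to obtain exact shares from the running network, and to bias them so that the backlog settles in the right classes while stability is preserved.

2. The product in (1) makes these two aims compatible. By (4), only a station that is strictly the most loaded can offer a class less than it needs. Even there, the bias is smaller than the spare capacity elsewhere.

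3. For one station, Theorem 1(c) gives a bounded gap to the preemptive shortest-mean-service rule or, with feedback, to the optimum in the preemptive exponential version of Klimov's problem [4]. The automaton never measures a service time and never settles on an ordering of the classes.

4. If only parts (a) and (b) are wanted, the exception (1) and Step 5 can be dropped. Then $r=0$ and $\psi_k=\rho_k\varepsilon_j/R_j>0$. The argument using (16) gives contraction for every subcritical network, and both parts follow. This simpler automaton does not even need to know which queues are empty.

5. The constants in Theorem 1 may be very large, since $\kappa_j$ can be small. The controller is central, and it uses preemption and shared effort, which the model of [1] does not allow. We do not know whether the theorem holds without preemption, or for separate automata that each observe only one station.
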